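\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A short proof of the factor-two bound for unitary rational approximation to $\ee^{\ii\omega x}$ on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two uniform best approximations to $\ee^{\ii\omega x}$ on $[-1,1]$: one among all rational functions of degree at most $n$, and one among those that are unitary, i.e., of modulus one on the real line. Jawecki proved that for $\omega>0$ the unitary error is strictly larger than the unrestricted error, but at most twice as large. His proof relies on the equioscillation theory of unitary best approximants and on the local Kolmogorov criterion. We give a short, self-contained proof that needs neither. The strict inequality follows from multiplying a unitary approximant by a constant. The factor two follows from separating a convex set from the origin, together with a zero count like the one in the original proof.
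\end{abstract}

\section{Introduction}

Given a degree $n\geq0$ and a frequency $\omega\geq0$, we study rational approximation to
\begin{equation*}
f_\omega(x):=\ee^{\ii\omega x},\qquad x\in[-1,1],
\end{equation*}
in the norm $\|h\|:=\sup_{x\in[-1,1]}|h(x)|$. Let $\mathcal{P}_n$ be the space of complex polynomials of degree at most $n$, and put
\begin{equation*}
\mathcal{R}_n:=\{p/q \mid p,q\in\mathcal{P}_n,\ q\not\equiv0\},\qquad
\mathcal{U}_n:=\{u\in\mathcal{R}_n \mid |u(x)|=1\text{ for all }x\in\mathbb{R}\}.
\end{equation*}
Common factors of numerator and denominator are understood to be cancelled. The members of $\mathcal{U}_n$ are called \emph{unitary}. For example, if $s\in\mathcal{P}_n$ is nonzero and $\bar s$ is the polynomial with conjugated coefficients, then $\bar s/s$ is unitary. The two errors to be compared are
\begin{equation}\label{eq:errors}
E^c_{n,\omega}:=\inf_{r\in\mathcal{R}_n}\|r-f_\omega\|
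\qquad\text{and}\qquad
E^u_{n,\omega}:=\inf_{u\in\mathcal{U}_n}\|u-f_\omega\|.
\end{equation}
Clearly $E^c_{n,\omega}\leq E^u_{n,\omega}\leq2$. Minimizers are called \emph{Chebyshev approximants} and \emph{unitary best approximants}, respectively. Both exist, see~\cite{Wa31} and~\cite[Section~3]{JS23}, although we will not need this. In~\cite{Ja24,JS23} the approximants are written as $r(\ii x)$, with the imaginary axis in place of the real line. That substitution changes neither degrees nor errors.

\smallskip
Unitary approximants matter in the time integration of skew-Hermitian systems, where they conserve the norm of the solution. Jawecki and Singh~\cite{JS23} developed their best approximation theory. In particular, they proved that for $0<\omega<(n+1)\pi$ the unitary best approximant has full degree and is characterized by a phase error that equioscillates at $2n+2$ points. Building on this, Jawecki~\cite[Theorem~1]{Ja24} showed that $E^u_{n,\omega}/2\leq E^c_{n,\omega}<E^u_{n,\omega}$ for every $\omega>0$. The factor two parallels Levin's comparison of real and complex rational approximation to real functions~\cite{Le86}.

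The proof in~\cite{Ja24} is the only one we know of. For $0<\omega<(n+1)\pi$ it derives both bounds from the equioscillation theorem. The upper bound is obtained by testing the local Kolmogorov criterion~\cite{Ru85} at the equioscillation points. For the lower bound, the oscillation of the unitary best approximant $u$ forces $|u-r|^2-(E^u_{n,\omega}/2)^2$ to have too many zeros if $r\in\mathcal{R}_n$ is too accurate. The range $\omega\geq(n+1)\pi$ is treated separately, by a version of this count for degenerate approximants.

\smallskip
In this note we prove the whole of Jawecki's theorem (Theorem~\ref{thm:main}) without using any property of best approximants. A one-line identity (Proposition~\ref{prop:shrink}) replaces the Kolmogorov criterion. For the lower bound (Proposition~\ref{prop:two}) we look for an approximant $\bar s/s$ by solving linear inequalities for the coefficients of $s$. If there were no solution, Lagrange's formula would produce a polynomial with more zeros than its degree allows. We thus keep the idea of counting zeros from~\cite[Proposition~6]{Ja24}, which was motivated by~\cite{Le86}, but dispense with the existence, non-degeneracy and equioscillation theorems. Both bounds are proved for all $\omega>0$ at once.

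\section{Main results}

\begin{theorem}[{Jawecki~\cite[Theorem~1]{Ja24}}]\label{thm:main}
For every $n\geq0$ and $\omega>0$,
\begin{equation}\label{eq:main}
E^u_{n,\omega}/2\leq E^c_{n,\omega}<E^u_{n,\omega}.
\end{equation}
If $\omega\geq(n+1)\pi$, then $E^u_{n,\omega}=2$ is attained by every $u\in\mathcal{U}_n$, and $E^c_{n,\omega}=1$ is attained by $r\equiv0$. If $\omega=0$, both errors are zero and are attained by the constant $1$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}. By~\eqref{eq:main}, no Chebyshev approximant is unitary when $\omega>0$. We add two complements, neither of which is needed for the proof.

\begin{remark}\label{rmk:general}
Let $E^c$ and $E^u$ be defined as in~\eqref{eq:errors}, with $f_\omega$ replaced by any continuous function of modulus one on $[-1,1]$. Then
\begin{equation*}
E^u/2\leq E^c\leq E^u\sqrt{1-\tfrac{3}{16}(E^u)^2}.
\end{equation*}
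Indeed, the proofs of the lower bound and of~\eqref{eq:gap} below use no other property of $f_\omega$.
\end{remark}

\begin{remark}\label{rmk:unique}
For $\omega>(n+\frac12)\pi$, and so in particular for $\omega\geq(n+1)\pi$, the zero function is the \emph{only} Chebyshev approximant. To see this, suppose that $r=p/q\in\mathcal{R}_n$ is nonzero and $\|r-f_\omega\|\leq1$. Squaring $|p-f_\omega q|\leq|q|$ gives $2\re(\ee^{-\ii\omega x}p\bar q)\geq|p|^2$ on $[-1,1]$. Since $(2n+1)\pi/\omega<2$, we can choose $\xi_0$ so that the points $\xi_j=\xi_0+j\pi/\omega$, $j=0,\ldots,2n+1$, lie in $[-1,1]$ and avoid the zeros of $p$. The real polynomial $\re(\ee^{-\ii\omega\xi_0}p\bar q)$ then has the sign $(-1)^j$ at $\xi_j$. This is impossible, as its degree is at most $2n$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Proposition~\ref{prop:shrink} turns a unitary approximant into an unrestricted one, and Proposition~\ref{prop:two} goes in the opposite direction. The theorem is deduced from them at the end of the section. In both propositions, $f\colon[-1,1]\to\mathbb{C}$ is a continuous function with $|f|\equiv1$.

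\begin{proposition}\label{prop:shrink}
For $u\in\mathcal{U}_n$ and $0\leq\delta\leq1$,
\begin{equation*}
\|(1-\delta)u-f\|^2=\delta^2+(1-\delta)\|u-f\|^2.
\end{equation*}
\end{proposition}

\begin{proof}
Since $|u|=|f|=1$, both $|(1-\delta)u-f|^2$ and $\delta^2+(1-\delta)|u-f|^2$ are equal to $1+(1-\delta)^2-2(1-\delta)\re(u\bar f)$. Take the maximum over $[-1,1]$.
\end{proof}

For the opposite direction we use the separation theorem in the following form~\cite[Chapter~1]{Ch66}: \emph{if the convex hull of a compact set $K\subset\mathbb{R}^d$ does not contain the origin, then some linear functional is positive on $K$.} Its use to produce alternating signs is classical in Chebyshev approximation~\cite{Ch66}. The form $\bar s/s$ comes from~\cite{JS23}, and a rotation that makes the linearized error real, as in~\eqref{eq:reim} below, is also used in~\cite{JS24}.

\begin{proposition}\label{prop:two}
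Let $0<\varepsilon<1$. If $\|r-f\|<\varepsilon$ for some $r\in\mathcal{R}_n$, then $\|u-f\|<2\varepsilon$ for some $u\in\mathcal{U}_n$.
\end{proposition}

\begin{proof}
Write $f=g^2$ with $g$ continuous; for $f=f_\omega$ take $g(x)=\ee^{\ii\omega x/2}$. For $w\in\mathbb{C}$ we have $fw\pm\bar w=g\,(gw\pm\overline{gw})$, and hence
\begin{equation}\label{eq:reim}
|fw-\bar w|=2|\im(gw)|,\qquad |fw+\bar w|=2|\re(gw)|.
\end{equation}
Let $Z$ be the segment $\{z\in\mathbb{C}\mid \re z=\varepsilon,\ |z|\leq1\}$. It suffices to find $s\in\mathcal{P}_n$ with
\begin{equation}\label{eq:linear}
\re\bigl(z\,g(x)s(x)\bigr)>0\qquad\text{for all $z\in Z$ and $x\in[-1,1]$.}
\end{equation}
Indeed, the two endpoints of $Z$ then give $\sqrt{1-\varepsilon^2}\,|\im(gs)|<\varepsilon\re(gs)$, and squaring yields $|\im(gs)|<\varepsilon|s|$ on $[-1,1]$. By~\eqref{eq:reim}, $u=\bar s/s$ satisfies $\|u-f\|<2\varepsilon$.

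Suppose that~\eqref{eq:linear} has no solution. Every real linear functional on $\mathbb{C}^{n+1}$ has the form $v\mapsto\re\sum_k a_kv_k$, so none is positive on the compact set
\begin{equation*}
K=\{z\,g(x)\,(1,x,\ldots,x^n)\mid z\in Z,\ x\in[-1,1]\}.
\end{equation*}
Hence the origin is a convex combination of points of $K$. As $Z$ is convex, terms with the same $x$ can be merged. After conjugating, we obtain points $x_0<\dots<x_m$ in $[-1,1]$, weights $\lambda_j>0$ and numbers $z_j\in Z$ such that
\begin{equation}\label{eq:moments}
\sum_{j=0}^m c_jx_j^k=0\quad\text{for $k=0,\ldots,n$},\qquad\text{where } c_j:=\lambda_j\overline{z_jg(x_j)}\neq0.
\end{equation}
Put $\ell(x)=\prod_{j=0}^m(x-x_j)$ and consider the nonzero polynomial
\begin{equation*}
t(x)=\ell(x)\sum_{j=0}^m\frac{c_j}{x-x_j}.
\end{equation*}
For large $|x|$ the sum equals $\sum_{k\geq0}x^{-k-1}\sum_jc_jx_j^k$, which is $\mathcal{O}(|x|^{-n-2})$ by~\eqref{eq:moments}. Therefore
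\begin{equation}\label{eq:degree}
0\leq\deg t\leq m-n-1.
\end{equation}

We have $g(x_j)t(x_j)=\lambda_j\ell'(x_j)\bar z_j$. At the points $x_j$, the function $\re(gt)$ thus alternates in sign, as $\ell'$ does, and satisfies $|\re(gt)|\geq\varepsilon|t|>0$. By continuity it vanishes at some $y_j\in(x_{j-1},x_j)$ for $j=1,\ldots,m$. So by~\eqref{eq:reim}, $|ft+\bar t|$ is at least $2\varepsilon|t|$ at each $x_j$ and is zero at each $y_j$. Since $\|r-f\|<\varepsilon$, it follows that
\begin{equation*}
|rt+\bar t|>\varepsilon|t|\quad\text{at each $x_j$},\qquad
|rt+\bar t|\leq\varepsilon|t|\quad\text{at each $y_j$}.
\end{equation*}
Write $r=p/q$ in lowest terms, so that $q$ has no zero in $[-1,1]$. The real polynomial
\begin{equation*}
F=|pt+q\bar t|^2-\varepsilon^2|qt|^2
\end{equation*}
is positive at each $x_j$ and nonpositive at each $y_j$. Counting multiplicity, it has at least two zeros in each of the $m$ intervals $(x_{j-1},x_j)$. But $\deg F\leq2m-2$ by~\eqref{eq:degree}, a contradiction.
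\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\omega=0$ is clear, since $f_0\equiv1$. Let $\omega>0$, and abbreviate $f=f_\omega$, $E^c=E^c_{n,\omega}$ and $E^u=E^u_{n,\omega}$.

\smallskip
\emph{Upper bound.} Apply Proposition~\ref{prop:shrink} with $\delta=(E^u)^2/4\in[0,1]$ and take the infimum over $u\in\mathcal{U}_n$. Since $(1-\delta)u\in\mathcal{R}_n$, we get
\begin{equation}\label{eq:gap}
(E^c)^2\leq(E^u)^2-\tfrac{3}{16}(E^u)^4.
\end{equation}
It remains to check that $E^u>0$. As $f$ is not rational, $\|p-fq\|$ has a positive minimum $\mu$ on the compact set of pairs $p,q\in\mathcal{P}_n$ with $\|p\|+\|q\|=1$. Every $u\in\mathcal{U}_n$ is the quotient $p/q$ of such a pair, so $\|u-f\|\geq\|p-fq\|\geq\mu$.

\smallskip
\emph{Lower bound.} If $E^c\geq1$, then $E^u\leq2\leq2E^c$. Otherwise Proposition~\ref{prop:two} gives $E^u<2\varepsilon$ for every $\varepsilon\in(E^c,1)$, and again $E^u\leq2E^c$.

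\smallskip
\emph{The values for $\omega\geq(n+1)\pi$.} We use the familiar fact that $u\in\mathcal{U}_n$ winds around the origin at most $n$ times; cf.~\cite[Proposition~4.5]{JS23} and~\cite[Section~6.1.2]{Ja24b}. In detail, suppose that $\|u-f\|<2$. Then $u/f$ omits the value $-1$ on $[-1,1]$, so $u(x)=\ee^{\ii(\omega x+\varphi(x))}$ there, with $\varphi$ continuous and $|\varphi|<\pi$. From $x=-1$ to $x=1$ the phase $\omega x+\varphi(x)$ gains more than $2\omega-2\pi\geq2n\pi$. Hence $u$ is nonconstant and takes the value $u(-1)$ at $n+1$ distinct points, which is impossible in $\mathcal{R}_n$. Thus $\|u-f\|=2$ for every $u\in\mathcal{U}_n$. Finally, the lower bound gives $1=E^u/2\leq E^c\leq\|0-f\|=1$.
\end{proof}

\end{document}
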